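\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbb G}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\Lp}{L^{p(\cdot)}}
\newcommand{\Lq}{L^{p'(\cdot)}}
\newcommand{\nn}{\langle\nu\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Networks with rational parameters and variable exponent]
{Density of networks with rational parameters and variable exponent:
a sharp threshold in dimension $n\ge3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Izuki, Noi, Sawano and Tanaka extended the Park--Sandberg density
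theorem to $L^{p(\cdot)}(\R^n)$, $1<p_-\le p_+<\infty$, with no
regularity assumption on the exponent. We ask whether their theorem
can be improved by taking the centres and widths from a dense set,
such as the rationals. The kernel is any function of integral one all
of whose translates and dilates lie in $L^1\cap L^{p(\cdot)}$. In every
dimension the answer is yes if, for some $\kappa<1$ and all small $t$,
the modulus of continuity of $1/p(\cdot)$ is at most
$\kappa\log\log(1/t)/\log(1/t)$. For $n\ge3$ the bound $1$ is optimal.
Indeed, for every concave modulus $\omega$ with
$\int_0^1t^{\omega(t)-1}\dd t<\infty$, we construct an exponent with
this modulus and a smooth, non-negative, unbounded kernel such that
the networks with real parameters are dense, while those with rational
parameters approximate the indicator of the unit cube hardly better
than the zero function does.
\end{abstract}

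\maketitle

\section{Introduction}

A radial basis function network with kernel $\phi$ computes a function
\begin{equation}\label{eq:net}
\sum_{j=1}^Nw_j\,\phi\Big(\frac{x-z_j}{\sigma_j}\Big),\qquad x\in\R^n .
\end{equation}
As is usual in this subject, $\phi$ need not be radial. Universal
approximation theorems let the \emph{centres} $z_j$ and the
\emph{widths} $\sigma_j$ be arbitrary real parameters, whereas a
learning algorithm can output only countably many values. If the error
is measured in $L^p$ with $p<\infty$, the distinction is harmless,
because a neuron depends continuously on its parameters.

Park and Sandberg \cite{PS} proved that the functions \eqref{eq:net}
are dense in $L^p$, $1<p<\infty$, when $\phi\in L^1\cap L^p$ and
$\int\phi\ne0$. Variable exponents, which let the loss function change
with the input, were brought into the subject by Capel and Oc\'ariz
\cite{CO}. Izuki, Noi, Sawano and Tanaka \cite[Theorem 3.9]{INST} then
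carried the Park--Sandberg theorem over to $\Lp$ under the sole
condition $1<p_-\le p_+<\infty$ on the exponent. Related theorems in
translation invariant spaces are due to Feichtinger and Gumber
\cite{FG}.

Translations act boundedly on $\Lp$ only when $p(\cdot)$ is constant
\cite[Proposition 3.6.1]{DHHR}. So it is not clear that the parameters
in \cite[Theorem 3.9]{INST} may be rounded, even when every neuron
belongs to $\Lp$. We show that this depends on the regularity of the
exponent. Let $\omega_p$ be the modulus of continuity of $1/p(\cdot)$,
and put
\begin{equation}\label{eq:kappa}
\kappa(p)=\limsup_{t\to0^+}\frac{\omega_p(t)\log(1/t)}{\log\log(1/t)}.
\end{equation}
Assume that $1<p_-\le p_+<\infty$, that $\phi\in L^1$ has integral one,
and that all the networks \eqref{eq:net} lie in $\Lp$.
\begin{itemize}
\item If $\kappa(p)<1$, then every dense set of centres and widths
gives a dense set of networks (Theorem \ref{thm:pos}).
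\item If $n\ge3$, this fails for some exponent with $\kappa(p)=1$ and
some smooth $\phi\ge0$. The failure can be arranged for any prescribed
countable set of parameters, and the relative error can be forced
arbitrarily close to $1$ (Theorem \ref{thm:neg} and Corollary
\ref{cor}).
\end{itemize}
The kernel in the example is necessarily unbounded. We do not know
whether such examples exist for $n=1,2$.

Log-H\"older continuous exponents have $\kappa(p)=0$. Thus the
threshold lies strictly beyond the modulus that is optimal for the
maximal operator \cite{PR}. The closest phenomenon known to us is the
Lavrentiev gap in variable exponent \emph{Sobolev} spaces, where a
double logarithm appears in the work of Zhikov \cite{Z}; see also the
fractal examples of Balci, Diening and Surnachev \cite{BDS}. The gap
found here occurs in the Lebesgue space itself, where smooth functions
are dense.

Like \cite{PS,INST}, we use the Hahn--Banach approach of Cybenko
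\cite{Cy}. The positive result combines a category argument, of the
kind familiar from the uniqueness theory of trigonometric series, with
a quantitative intermediate value theorem for sums of convolutions.
The idea of bounding an algebra norm from below through intermediate
values comes from Green and Konyagin \cite{GK} and Sanders \cite{S},
who worked with the Fourier algebra of a cyclic group. The version we
need is proved by a martingale argument.

Throughout the paper:
\begin{itemize}
\item $\chi_E$ and $|E|$ are the indicator and the Lebesgue measure of
$E$, and $B(x,r)$ is an open ball.
\item $\G=\R^n\times(0,\infty)$. For $A=(z,\sigma)\in\G$ we write
$Ax=z+\sigma x$ and $\phi_A(x)=\phi((x-z)/\sigma)$.
\item $K_R=\{(z,\sigma):|z|\le R,\ 1/R\le\sigma\le R\}$.
\item $u\star g(z)=\int_{\R^n}u(x)g(x+z)\dd x$.
\end{itemize}

Section \ref{s2} contains the background material. The theorems are
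stated and proved in Section \ref{s3}.

\section{Preliminaries}\label{s2}

Section \ref{s2.1} recalls the spaces. Section \ref{s2.2} turns density
into a uniqueness problem.

\subsection{Variable exponents}\label{s2.1}

By an \emph{exponent} we mean a measurable function
$p(\cdot):\R^n\to(1,\infty)$ whose infimum $p_-$ and supremum $p_+$
satisfy $1<p_-\le p_+<\infty$. Its conjugate is $p'(\cdot)$. We put
\[
\rho(f)=\int_{\R^n}|f(x)|^{p(x)}\dd x,\qquad
\|f\|_{\Lp}=\inf\{\lambda>0:\rho(f/\lambda)\le1\}.
\]
The space $\Lp$ consists of the real functions $f$ with
$\rho(f)<\infty$. The modulus in \eqref{eq:kappa} is
\[
\omega_p(t)=\sup_{|x-y|\le t}\Big|\frac1{p(x)}-\frac1{p(y)}\Big|.
\]

\begin{lemma}[{\cite[Chapter 2]{CF}}]\label{lem:facts}
We have $\|f_j\|_{\Lp}\to0$ if and only if $\rho(f_j)\to0$. H\"older's
inequality $\|fg\|_{L^1}\le2\|f\|_{\Lp}\|g\|_{\Lq}$ holds. Every
bounded linear functional on $\Lp$ is of the form $f\mapsto\int fg$
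with $g\in\Lq$.
\end{lemma}

\subsection{Networks and duality}\label{s2.2}

\begin{definition}
A function $\phi\in L^1$ is \emph{admissible} for $p(\cdot)$ if
$\int\phi=1$ and $\phi_A\in\Lp$ for all $A\in\G$. For
$\Lambda\subset\G$, let $S_1(\Lambda)$ be the real linear span of
$\{\phi_A:A\in\Lambda\}$, and let $S_1=S_1(\G)$.
\end{definition}

Admissibility makes explicit the inclusion $S_1\subset\Lp$, which is
implicit in \cite[Theorem 3.9]{INST}. We write
\[
W[\phi,g](A)=\int_{\R^n}\phi(x)g(Ax)\dd x
=\sigma^{-n}\int_{\R^n}\phi_A(y)g(y)\dd y .
\]
For admissible $\phi$, the Hahn--Banach theorem shows that
$S_1(\Lambda)$ is dense in $\Lp$ if and only if $g=0$ is the only
$g\in\Lq$ with $W[\phi,g]=0$ on $\Lambda$.

The next lemma is the density theorem of \cite{INST} in the form we
need. We include a proof that avoids norm convergence of approximate
identities in $\Lq$, since that would require further hypotheses.

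\begin{lemma}\label{lem:real}
Let $\phi$ be admissible and $g\in\Lq$. If $W[\phi,g](\cdot,\sigma_j)=0$
a.e.\ for a sequence $\sigma_j\to0$, then $g=0$. In particular, $S_1$
is dense in $\Lp$.
\end{lemma}

\begin{proof}
Let $h\in C_{\rm c}(\R^n)$ and $h_j(y)=\int\phi(x)h(y-\sigma_jx)\dd x$.
Then $h_j\to h$ in $L^1\cap L^\infty$. Since $g\in L^1+L^\infty$,
Fubini's theorem gives
\[
0=\int h(z)W[\phi,g](z,\sigma_j)\dd z=\int gh_j\longrightarrow\int gh .
\qedhere
\]
\end{proof}

\section{Main results}\label{s3}

Section \ref{s3.1} proves the density theorem, and Section \ref{s3.2}
constructs the counterexample. Section \ref{s3.3} shows that the two
results meet.

\subsection{The Park--Sandberg theorem for a dense set of parameters}
\label{s3.1}

\begin{theorem}\label{thm:pos}
Let $n\ge1$, let $p(\cdot)$ be an exponent with $\kappa(p)<1$, and let
$\phi$ be admissible for $p(\cdot)$. Then $S_1(\Lambda)$ is dense in
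$\Lp$ for every dense subset $\Lambda$ of $\G$.
\end{theorem}

The proof rests on one lemma. Let $\xi_1,\xi_2,\dots$ be independent
and uniformly distributed in $B(0,1)$, and let $\psi$ be the density of
$\sum_{j\ge1}2^{-j}\xi_j$. This classical infinite convolution is even
and supported in the closed unit ball. It is smooth, because its
Fourier transform is a product of factors bounded by
$\min(1,C2^j/|\xi|)$. Put $\psi_r=r^{-n}\psi(\cdot/r)$.

\begin{lemma}\label{lem:ivt}
Let $h=\sum_iu_i\star g_i$, where $u_i,g_i$ are real and
\[
\sum_i\|u_i\|_{L^{q_i}}\|g_i\|_{L^{q_i'}}\le M,\qquad q_i\in[p_-,p_+].
\]
If $|\psi_r*h(x_0)-t|\le1/2$, then
\[
|\{x\in B(x_0,r):|h(x)-t|<1\}|\ge C^{-1}e^{-CM}r^n,
\]
where $C$ depends only on $n$, $p_-$ and $p_+$.
\end{lemma}

\begin{proof}
The function $h$ is bounded and uniformly continuous. Put
$r_k=2^{-k}r$, $h_k=\psi_{r_k}*h-t$, $\Theta(v)=\max(1-|v|,0)$ and
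\[
D_k(x)=r_{k+1}\max_{|y-x|\le r_{k+1}}|\nabla h_{k+1}(y)| .
\]
By the definition of $\psi$, $h_k(x)$ is the mean of $h_{k+1}$ over
$B=B(x,r_{k+1})$. We claim that
\begin{equation}\label{eq:sub}
\frac1{|B|}\int_B\Theta(h_{k+1})\ge e^{-4(n+1)D_k(x)}\,\Theta(h_k(x)).
\end{equation}
If $h_{k+1}$ has no zero in $B$, it has constant sign there. As
$\Theta$ is convex on each half-line, \eqref{eq:sub} follows from
Jensen's inequality.

Suppose instead that $h_{k+1}(y_0)=0$ with $y_0\in B$, and write
$D=D_k(x)$. If $D\le1/4$, the left side of \eqref{eq:sub} is at least
$1-2D\ge e^{-4D}$. If $D>1/4$, then $|h_{k+1}|\le1/2$ on the image of
$B$ under the homothety with centre $y_0$ and ratio $1/(4D)$. The left
side is then at least $\frac12(4D)^{-n}\ge e^{-4(n+1)D}$. Since
$\Theta\le1$, this proves \eqref{eq:sub}.

Consider the random walk $x_{k+1}=x_k+r_{k+1}\xi_{k+1}$. We show that
along every path
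\begin{equation}\label{eq:path}
\sum_{j<k}D_j(x_j)\le CM .
\end{equation}
Choose points $y_j$ with $|y_j-x_j|\le r_{j+1}$ and unit vectors $e_j$
such that $D_j(x_j)=r_{j+1}e_j\cdot\nabla h_{j+1}(y_j)$. The sum in
\eqref{eq:path} equals $\int Lh$, where
\[
L(y)=\sum_{j<k}r_{j+1}\,e_j\cdot(\nabla\psi_{r_{j+1}})(y_j-y).
\]
The $j$th term has mean zero and is supported in
$\overline{B(x_k,4r_{j+1})}$. Hence
\[
|\widehat L(\xi)|\le C\sum_j\min\big(r_j|\xi|,(r_j|\xi|)^{-1}\big)\le C,
\qquad|\nabla L(y)|\le C|y-x_k|^{-n-1}.
\]
By the Calder\'on--Zygmund theorem \cite[Theorem 5.1]{Du}, these two
bounds imply $\|L*u\|_{L^q}\le C\|u\|_{L^q}$, uniformly for
$q\in[p_-,p_+]$. Since $\int Lh=\sum_i\int(L*u_i)g_i$, we obtain
\eqref{eq:path}.

By \eqref{eq:sub}, the sequence
$\Theta(h_k(x_k))\exp\big(4(n+1)\sum_{j<k}D_j(x_j)\big)$ is a
submartingale. Together with \eqref{eq:path}, this gives
\[
\tfrac12\le\Theta(h_0(x_0))\le e^{CM}\,\mathbb E\,\Theta(h_k(x_k)).
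\]
The limit of $x_k$ has density $\psi_r(\cdot-x_0)$. So the expectation
tends to $\int\Theta(h(x)-t)\psi_r(x-x_0)\dd x$, which is at most
$Cr^{-n}$ times the measure in the statement.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
Fix $\kappa'\in(\kappa(p),1)$. Choose $b>1$ and then $\eta>0$ so that
\[
\delta:=b(1-\eta)-1>0,\qquad\theta:=b(1+p_+\eta)\kappa'<1 .
\]
Let $g\in\Lq$, and assume that $F=W[\phi,g]$ vanishes on $\Lambda$.

\emph{Step 1: $F$ vanishes on a dense open set.}
The map $A\mapsto\phi_A$ is continuous into $L^1$. By Fatou's lemma,
the sets $\G_N=\{A:\rho(\phi_A)\le N\}$ are closed, and by
admissibility they cover $\G$. The functions
$W[\phi,g\chi_{\{|g|\le j\}}]$ are continuous. By Lemma
\ref{lem:facts}, they converge to $F$ locally uniformly on $\G_N$. So
$F|_{\G_N}$ is continuous.

It follows that $F=0$ on the union $O$ of the interiors of the $\G_N$,
which is dense by Baire's theorem. For each ball $B$ in a countable
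base of $\R^n$, the set of $\sigma$ for which $O$ meets
$B\times\{\sigma\}$ is open and dense. Hence, for a dense set of
$\sigma$, the function $F(\cdot,\sigma)$ vanishes on a dense open
subset of $\R^n$.

Fix such a $\sigma$, and put $u=\phi(\cdot/\sigma)$ and
$f=u\star g=\sigma^nF(\cdot,\sigma)$. By Lemma \ref{lem:real}, it
suffices to prove that $f=0$ a.e. Suppose not. Then the essential
support $Z$ of $f$ is non-empty, closed and nowhere dense.

\emph{Step 2: $f$ omits intermediate values.}
By Baire's theorem in $Z$, there are $N$ and an open set $V_0$ meeting
$Z$ such that $(Z\cap V_0)\times\{\sigma\}\subset\G_N$. Thus $f$ is
continuous on $Z\cap V_0$. By the definition of $Z$, we have
$f(a_0)\ne0$ for some $a_0\in Z\cap V_0$. Multiplying $g$ by a
constant, we assume that $f(a_0)=5$. Take a ball $V\subset V_0$ centred
at $a_0$ such that $\omega_p(\operatorname{diam}V)\le\eta$ and
\begin{equation}\label{eq:gap}
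4\le f\le6\ \text{ on }Z\cap V,\qquad f=0\ \text{ a.e.\ on }V\setminus Z .
\end{equation}
From now on $r$ is small, and constants do not depend on $r$.

In the concentric half of $V$ choose two balls of equal radius: $B_1$
centred at $a_0$, and $B_2=B_1+v$ with closure disjoint from $Z$. Then
$|Z\cap B_1|>0$. We have $\psi_r*f=0$ on $B_2$, and $\psi_r*f\to f$ in
$L^1(B_1)$. So the open set $\{x\in B_1:\psi_r*f(x)>2\}$ has measure at
least $|Z\cap B_1|/2$. Its projection on $v^\perp$ therefore contains
at least $cr^{1-n}$ points with mutual distances at least $2r$.

Apply the intermediate value theorem on the corresponding segments
$[x,x+v]$. We obtain at least $cr^{1-n}$ disjoint balls
$B(x_i,r)\subset V$ with
\begin{equation}\label{eq:two}
\psi_r*f(x_i)=2 .
\end{equation}
By \eqref{eq:two}, each of these balls meets $Z$.

\emph{Step 3: removing the largest values.}
Put $T=r^{-b}$, $Y(y)=|g(y)|^{p'(y)}$ and $X_a(x)=|u(x)|^{p(x+a)}$.
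Then $Y\in L^1$, and $\int X_a\le N$ for $a\in Z\cap V$. Split
$u=u_0+u_1+u_2$ according as $X_{a_0}\le1$, $1<X_{a_0}\le T$ or
$X_{a_0}>T$. Split $g=g_0+g_1+g_2$ in the same way, using $Y$.

Let $z\in V$. The numbers $\alpha=1/p(x+a_0)$ and $\beta=1/p'(x+z)$ are
less than $1$, and $\alpha+\beta\le1+\eta$. Therefore
\[
|u_2(x)g_2(x+z)|\le T^{\alpha+\beta-2}X_{a_0}(x)Y(x+z)
\le T^{\eta-1}X_{a_0}(x)Y(x+z).
\]
So $\int_V|u_2\star g_2|\le Cr^{1+\delta}$, and one of the balls
$B=B(x_i,r)$ satisfies $\int_B|u_2\star g_2|\le Cr^{n+\delta}$. Put
$h=f-u_2\star g_2$. By \eqref{eq:two}, \eqref{eq:gap} and Chebyshev's
inequality,
\begin{equation}\label{eq:few}
|\psi_r*h(x_i)-2|\le\tfrac12,\qquad
|\{z\in B:|h(z)-2|<1\}|\le Cr^{n+\delta}.
\end{equation}

\emph{Step 4: the size of $h$.}
We show that $h$ agrees on $B$ with a series as in Lemma \ref{lem:ivt},
with $M\le C(\log(1/r))^\theta$. We have
\[
h=u_0\star g+(u-u_0)\star g_0+(u-u_0)\star g_1+u_1\star g_2 .
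\]
The first two terms do not depend on $r$. They contribute a constant to
$M$, because $u_0\in L^1\cap L^\infty$, $u-u_0\in L^{p_-}$,
$g_0\in L^{(p_-)'}$ and $g-g_0\in L^{(p_+)'}$.

For the other two terms, fix $a\in Z\cap B$. Tile $\R^n$ by cubes $Q$
of side $r$, and put $Q^*=Q+B$. These sets have bounded overlap, and
$Q+a\subset Q^*$. On $Q^*$ the oscillation of $1/p(\cdot)$ is at most
$w=\omega_p((\sqrt n+2)r)$. On $B$ the two terms add up to
\[
\sum_Q\big((u-u_0)\chi_Q\big)\star(g_1\chi_{Q^*})
+\sum_Q(u_1\chi_Q)\star(g_2\chi_{Q^*}).
\]
In the first sum take $1/q=\sup_{Q^*}1/p$. Then
\[
|u-u_0|\le X_a^{1/q}\ \text{ on }Q,\qquad
|g_1|\le T^wY^{1/q'}\ \text{ on }Q^*.
\]
In the second sum take $1/q=\inf_{Q^*}1/p$. Since
$p(x+a)/p(x+a_0)\le1+p_+\eta$, we have $1<X_a\le T^{1+p_+\eta}$ where
$u_1\ne0$. Hence
\[
|u_1|\le T^{(1+p_+\eta)w}X_a^{1/q}\ \text{ on }Q,\qquad
|g_2|\le Y^{1/q'}\ \text{ on }Q^*.
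\]
For small $r$ we have $w\log(1/r)\le\kappa'\log\log(1/r)$. So Young's
inequality gives
\[
M\le C+2T^{(1+p_+\eta)w}\sum_Q\Big(\int_QX_a+\int_{Q^*}Y\Big)
\le C(\log(1/r))^\theta .
\]

Lemma \ref{lem:ivt} and \eqref{eq:few} now yield
$\exp\big(-C(\log(1/r))^\theta\big)\le Cr^\delta$ for all small $r$.
This is impossible, as $\theta<1$.
\end{proof}

\subsection{A counterexample for countable sets of parameters}
\label{s3.2}

\begin{theorem}\label{thm:neg}
Let $n\ge3$, $1<q<\infty$ and $\varepsilon>0$, and let
$\Lambda\subset\G$ be countable. Let $\omega:[0,\infty)\to[0,\infty)$
be continuous, non-decreasing and concave, with $\omega(0)=0$ and
\begin{equation}\label{eq:dini}
\int_0^1t^{\omega(t)}\frac{{\rm d}t}t<\infty .
\end{equation}
Then there are an exponent $p(\cdot)$ and a non-negative
$\phi\in C^\infty(\R^n)$ with the following properties.
\begin{enumerate}[\rm(i)]
\item $\omega_p\le\omega$, and $0\le1/p(x)-1/q\le1/\log(e+|x|)$ for all
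$x$.
\item $\phi$ is admissible for $p(\cdot)$, so that $S_1$ is a dense
subspace of $\Lp$.
\item Every $f\in S_1(\Lambda)$ satisfies
\[
\|\chi_{[0,1]^n}-f\|_{\Lp}\ge(1-\varepsilon)\|\chi_{[0,1]^n}\|_{\Lp}.
\]
\end{enumerate}
\end{theorem}

We shall construct $\phi$ and $g$ so that $W[\phi,g]$ is cancelled on
thin slabs of $\G$ that cover $\Lambda$. Each slab is cut into Whitney
pieces, and each piece is expanded in plane waves. A plane wave is
produced by a pair of functions supported near a distant ray of $\R^n$.
Different pairs use different rays, so they hardly interact.

Until the last paragraph of the proof, $n=3$. Put
\[
\omega_k=\min\Big(\omega(2^{-k}),\frac{2\log_2k}k\Big),\qquad
\gamma_k=2^{-k\omega_k}=\max\big(2^{-k\omega(2^{-k})},k^{-2}\big).
\]
For $2^{-k-1}\le t\le2^{-k}$ we have
$t^{\omega(t)}\ge2^{-\omega(1)}2^{-k\omega(2^{-k})}$. So
\eqref{eq:dini} gives $\sum_k\gamma_k<\infty$. With $\tau=q+2+25q'$, we
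can therefore choose a non-decreasing sequence $R_k\to\infty$,
$k\ge2$, such that
\[
2\le R_k\le k,\qquad\sum_kR_k^\tau\gamma_k<\infty .
\]

For $\nu=(l,\mu)$ with $l\in\{0,1,\dots\}$ and $\mu\in\mathbb Z^3$, put
$\nn=2^l(1+|\mu|)$. Then $\sum_\nu\nn^{-4}<\infty$. A \emph{label} is a
triple $c=(i,k,\nu)$ with $k\ge k_0$ and $1\le i\le k$. Its size is
$N_c=k\nn$. We put $\eta_0=\min(\omega(1),1/(2q'))>0$, and we take
$k_0\ge10$ so large that
\begin{equation}\label{eq:k0}
\sum_cN_c^{-4}\le\frac13,\qquad
\omega_k\le\frac{\eta_0}{36\log k}\quad(k\ge k_0).
\end{equation}

Three lemmas prepare the proof. They provide the directions of the
rays, the expansion in plane waves, and the directions of the slabs.

\begin{lemma}\label{lem:dir}
There are numbers $\alpha_c\in[1/4,3/4]$, independent of $\mu_1$, with
the following property. Put $\zeta_c=(\mu_1+\alpha_c,\mu_2+\frac12)$
and $e_c=\zeta_c/|\zeta_c|$. Then both coordinates of $e_c$ have
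modulus at least $1/N_c$, and
\[
|\det(e_c,e_{c'})|\ge(N_cN_{c'})^{-6}\qquad(c\ne c').
\]
\end{lemma}

\begin{proof}
The coordinates of $\zeta_c$ have modulus at least $1/4$, and
$1/2\le|\zeta_c|\le1+|\mu|$. This gives the first assertion. For the
second, it then suffices that the slopes
$\lambda_c=(\mu_1+\alpha_c)/(\mu_2+\frac12)$ satisfy
$|\lambda_c-\lambda_{c'}|\ge(N_cN_{c'})^{-5}$.

Group the labels into countably many families, in each of which only
$\mu_1$ varies. Within a family, $|\lambda_c-\lambda_{c'}|\ge1/N_c$.
Choose the numbers $\alpha$ one family at a time. The values excluded
by the earlier families form a set of measure at most
$\sum_{c,c'}2N_c(N_cN_{c'})^{-5}\le2/9<1/2$, so a choice is always
possible.
\end{proof}

Fix an even $u\in C_{\rm c}^\infty((-1,1))$ with $0\le u\le1$ and
$\int u=1$, and put $\Gamma_R(\sigma)=\int u(w)\cos(\sigma w/R)\dd w$.
The next lemma is an elementary factorization in the spirit of Dixmier
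and Malliavin \cite{DM}.

\begin{lemma}\label{lem:exp}
Fix $(i,k)$, and put $s=2^{-k}$, $R=R_k$ and $s_l=2^{-l}s/R$. Let
$I\subset\R$ be compact. Let $b(t,z',\sigma)$ be a real smooth function
on $\R\times\R^2\times\R$, supported in
$I\times\{|z'|\le R\}\times[1/R,R]$, with
$|\partial_t^j\partial_{z',\sigma}^\beta b|\le C_{j,\beta}s^{-j}$.
Then there are functions $v_c:\R\to\mathbb C$, $c=(i,k,\nu)$, supported
in $I+[-2s,2s]$, such that for $t\in\R$, $|z'|\le R$ and
$0<\sigma\le R$,
\begin{equation}\label{eq:exp}
b(t,z',\sigma)=\sum_\nu\Gamma_R(\sigma)\operatorname{Re}
\Big[e^{\mathrm i(\zeta_c\cdot z'+\mu_3\sigma)/R}
\int u(w)v_c(t+\sigma s_lw)\dd w\Big].
\end{equation}
Moreover, $\|v_c\|_{L^\infty}\le C_NR^N\nn^{-N}$ for every $N$, where
$C_N$ depends only on $N$ and the constants $C_{j,\beta}$.
\end{lemma}

\begin{proof}
Let $U_lf(t,z',\sigma)=\int u(w)f(t+\sigma s_lw,z',\sigma)\dd w$. Put
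$b_0=b/\Gamma_R$ and $b_{l+1}=b_l-U_lb_l$. On $[0,R]$ we have
$\Gamma_R\ge\cos1$, and the derivatives of $\Gamma_R$ are bounded
uniformly in $R$. Each $b_l$ is supported in
$(I+[-2s,2s])\times\{|z'|\le R\}\times[1/R,R]$.

Let $\|f\|_N$ be the largest supremum norm of a derivative of order at
most $N$ in the variables $(t/s,z',\sigma)$. For $f$ supported in
$\{|\sigma|\le R\}$, the chain rule and the mean value theorem give
\[
\|U_lf\|_N\le(1+2^{-l})^N\|f\|_N,\qquad
\|f-U_lf\|_N\le C_N2^{-l}\|f\|_{N+1}.
\]
In $b_l=(1-U_{l-1})\cdots(1-U_0)b_0$, apply the second bound to the
last $N+1$ factors and the first bound to the others. This yields
$\|b_l\|_N\le C_N2^{-Nl}$. In particular, $b_0=\sum_lU_lb_l$.

Expand $b_l(t,\cdot)$ in a Fourier series on $(-\pi R,\pi R)^3$. Do
this first in $(z_2',\sigma)$, with frequencies
$(\mu_2+\frac12,\mu_3)/R$. Then expand each coefficient in $z_1'$, with
frequencies $(\mu_1+\alpha_c)/R$. This is legitimate because $\alpha_c$
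does not depend on $\mu_1$. Let $v_c(t)$ be the resulting coefficients.
As $b_l(t,\cdot)$ has compact support in the cube, integration by parts
gives the bound on $v_c$. Applying $U_l$ term by term and taking real
parts, we obtain \eqref{eq:exp}.
\end{proof}

\begin{lemma}\label{lem:slab}
There are a locally finite smooth partition of unity
$\{\theta_m\}_{m\ge1}$ on $\G$ with compact supports, and functions
\[
\ell_m(z,\sigma)=z_{j_m}+M_m\sigma,\qquad j_m\in\{1,2,3\},\quad M_m\ge0,
\]
with the following property. Put $I_m=\ell_m(\supp\theta_m)+[-1,1]$.
Then each $A\in\G$ satisfies $\ell_m(A)\in I_m$ for only finitely many
$m$.
\end{lemma}

\begin{proof}
Choose the partition and points $(z^m,\sigma_m)\in\supp\theta_m$ so
that $|z-z^m|\le1$ and $1/2\le\sigma/\sigma_m\le2$ on $\supp\theta_m$.
Let $z^m_{j_m}$ be a coordinate of $z^m$ of largest modulus. By local
finiteness, $T_m=\max(|z^m_{j_m}|,|\log\sigma_m|)\to\infty$. Put
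$M_m=0$ if $T_m=|z^m_{j_m}|$, and $M_m=T_m^2$ otherwise.

Fix $A=(z,\sigma)$, let $m$ be large, and let $A'\in\supp\theta_m$. In
the first case, $|\ell_m(A)-\ell_m(A')|\ge T_m-|z|-1$. In the second
case the widths of $A$ and $A'$ differ by at least $\sigma/2$, so
$|\ell_m(A)-\ell_m(A')|\ge T_m^2\sigma/2-T_m-|z|-1$. Both bounds tend
to infinity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:neg}]
We start with $\phi_0(x)=u(x_1)u(x_2)u(x_3)$, $E_0=[0,1]^3$ and
$g_0=\chi_{E_0}$. We regard $0$ as an extra label with $N_0=0$. Split
$\mathbb N$ into disjoint infinite sets $\mathcal N_1,\mathcal N_2,\dots$.

The construction runs in stages $m=1,2,\dots$. The input of stage $m$
is a real function $H_m\in C_{\rm c}^\infty(\G)$ supported in
$\supp\theta_m$. It is determined by the earlier stages, as specified
in Step 3.

\emph{Step 1: stage $m$.}
Write $j=j_m$ and $M=M_m$. For $x\in\R^3$, let $x'\in\R^2$ consist of
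the coordinates other than $x_j$. For $i\in\mathcal N_m$, choose
$k_i\ge\max(i,k_0,M+3,\max_{t\in I_m}|t|)$ so large that
\begin{equation}\label{eq:ki}
\bigcup_{m'\le m}\supp\theta_{m'}\subset K_{R_{k_i}},\qquad
C_m^*\sum_{k>k_i}R_k^\tau\gamma_k\le2^{-i}\varepsilon .
\end{equation}
Here $C_m^*\ge1$ is the constant in \eqref{eq:g} below, which depends
only on $H_m$, $\ell_m$ and $q$.

Cover the countable set $\ell_m(\Lambda\cap\supp\theta_m)$ by disjoint
open intervals $J_i\subset I_m$ with $|J_i|\le2^{-k_i}$, indexed by a
subset of $\mathcal N_m$. To do so, repeatedly surround the first
uncovered point by a short interval whose endpoints lie outside the
countable set.

Put $\delta_i(t)=\dist(t,\R\setminus J_i)$. Let $\chi_{i,k}$ be the
convolution of $2^ku(2^k\cdot)$ with the indicator of
$\{\delta_i\ge6\cdot2^{-k}\}$, and let
$\beta_{i,k}=\chi_{i,k}-\chi_{i,k-1}$. Then
\[
\supp\beta_{i,k}\subset\{5\cdot2^{-k}\le\delta_i\le14\cdot2^{-k}\},
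\qquad\sum_{k>k_i}\beta_{i,k}=\chi_{J_i}.
\]
The pairs $(i,k)$ with $k>k_i$ are the \emph{blocks} of stage $m$. From
now on we use only the label $0$ and the labels $(i,k,\nu)$ for which
$(i,k)$ is a block.

Fix a block, write $s=2^{-k}$ and $R=R_k$, and put
\[
b_{i,k}(A)=-\beta_{i,k}(\ell_m(A))H_m(A).
\]
In the coordinates $(\ell_m(A),z',\sigma)$, Lemma \ref{lem:exp} applies
to $b_{i,k}$, with constants that depend only on $H_m$ and $\ell_m$. It
gives functions $v_c$ supported in $\{3s\le\delta_i\le16s\}$. Let $d_c$
be $e_c$ rotated by a right angle. We also view $d_c$ as a unit vector
of $\R^3$ in the plane $\{x_j=0\}$. Put
\[
L_c=N_c^{16},\qquad V_c=\frac{s_lL_c}{|\zeta_c|},\qquad
a_c=\Big(\frac{sL_c}{\gamma_k}\Big)^{1/q'}\nn^{-20},
\]
and define
\begin{align*}
\phi_c(x)&=\frac{a_c}{V_c}\,u\Big(\frac{x_j-M}{s_l}\Big)\,
u(\zeta_c\cdot x'-\mu_3)\,u\Big(\frac{d_c\cdot x'}{L_c}-2\Big),\\
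Y_c&=\{(Ax)':A\in K_R,\ x\in\supp\phi_c\},\\
E_c&=\{y:3s\le\delta_i(y_j)\le16s,\ y'\in Y_c\},\\
g_c(y)&=a_c^{-1}\operatorname{Re}
\big[v_c(y_j)e^{\mathrm i\zeta_c\cdot y'/R}\big]\chi_{Y_c}(y').
\end{align*}
Then $\int\phi_c=a_c$, and $g_c$ vanishes off $E_c$.

If $A\in K_R$, the cut-off $\chi_{Y_c}$ equals $1$ on $A(\supp\phi_c)$.
Take the three arguments of $u$ as variables of integration. We find
that $W[\phi_c,g_c](A)$ is the $\nu$th term of \eqref{eq:exp} at
$t=\ell_m(A)$. Hence
\begin{equation}\label{eq:rem}
r_{i,k}:=\sum_\nu W[\phi_c,g_c]-b_{i,k}\quad\text{vanishes on }K_{R_k}.
\end{equation}
The function $r_{i,k}$ is smooth on $\G$. Indeed, for a fixed block,
each derivative of $W[\phi_c,g_c]$ is bounded on a compact set by
$C\nn^C\|v_c\|_{L^\infty}$, and $\|v_c\|_{L^\infty}$ decays faster than
any power of $\nn$.

On $\supp\phi_c$ we have
\begin{equation}\label{eq:supp}
|x_j-M|\le s/R,\qquad|e_c\cdot x'|\le2\nn,\qquad
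L_c\le d_c\cdot x'\le3L_c .
\end{equation}
Therefore $|E_c|\le CsR^2\nn L_c$. Lemma \ref{lem:exp} with $N=25$ now
gives
\begin{equation}\label{eq:g}
\sum_\nu\int|g_c|^{q'}
\le C\gamma_kR^2\sum_\nu\nn^{1+20q'}\|v_c\|_{L^\infty}^{q'}
\le C_m^*R_k^\tau\gamma_k .
\end{equation}

\emph{Step 2: separation.}
Put $\mathcal T_c(T)=E_c\cup\bigcup_{A\in K_T}A(\supp\phi_c)$. We claim
that
\begin{equation}\label{eq:sep}
\dist\big(\mathcal T_c(T),\mathcal T_{c'}(T)\big)\ge1
\quad\text{if }c\ne c'\text{ and }T=\max(N_c,N_{c'}).
\end{equation}
Let $c\ne0$. By \eqref{eq:supp} and $k\ge M+3$, the support of $\phi_c$
lies within distance $N_c$ of the segment $[L_c,3L_c]d_c$. Also
$|y_j|\le k$ on $E_c$. So, for $T\ge N_c$, the set $\mathcal T_c(T)$
lies within distance $2T^2$ of the half-line $\{td_c:t\ge L_c/T\}$.

Assume that $T=N_c\ge N_{c'}$, so that $L_c/T=T^{15}$. If $c'=0$, then
$\mathcal T_0(T)\subset B(0,2T^2)$ and \eqref{eq:sep} follows.
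Otherwise Lemma \ref{lem:dir} gives $|d_c-d_{c'}|\ge T^{-12}$. Here we
use the determinant if the two vectors lie in the same coordinate
plane, and the bound on the coordinates if they do not. For $t,t'\ge0$,
\[
|td_c-t'd_{c'}|^2=(t-t')^2+tt'|d_c-d_{c'}|^2
\ge\tfrac14t^2|d_c-d_{c'}|^2 .
\]
The distance in \eqref{eq:sep} is thus at least $T^3/2-4T^2\ge1$.

In particular, the sets $E_c$ are pairwise disjoint. The supports of
the $\phi_c$ have mutual distances at least $1$, so they form a locally
finite family.

\emph{Step 3: the choice of $H_m$.}
Consider the series
\[
P=W[\phi_0,g_0]+\sum_{(i,k)}r_{i,k}+\sum_{c\ne c'}W[\phi_c,g_{c'}].
\]
Its terms are smooth. For each $T$, only finitely many blocks have
$R_k<T$, and only finitely many labels have $N_c<T$. By \eqref{eq:rem}
and \eqref{eq:sep}, the series is locally finite on $\G$.

Let $P_m$ be the sum of the terms that involve only the label $0$ and
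the stages before $m$. It is a smooth function that is known before
stage $m$ begins, and we take $H_m=\theta_mP_m$. This completes the
recursive construction.

A term involving a block $(i,k)$ of stage $m$ or later vanishes on
$K_{R_k}$. By \eqref{eq:ki}, this set contains $\supp\theta_m$. Hence
\begin{equation}\label{eq:H}
H_m=\theta_mP .
\end{equation}

Now put $\phi=\sum_c\phi_c$, $g=\sum_cg_c$, $E=\bigcup_cE_c$ and
\begin{equation}\label{eq:p}
\frac1{p(y)}=\frac1q+
\min\Big(\omega(\dist(y,E)),\frac{\eta_0}{\log(e+|y|)}\Big).
\end{equation}
By concavity, $\omega$ is subadditive and
$\omega(t)\ge\eta_0\min(t,1)$. So both functions in the minimum have
modulus of continuity at most $\omega$. Thus $p(\cdot)$ is an exponent
satisfying (i).

On $E$ we have $p=q$. By \eqref{eq:g} and \eqref{eq:ki},
\begin{equation}\label{eq:gnorm}
\int|g|^{q'}\le1+\varepsilon ,
\end{equation}
and so $g\in\Lq$. The function $\phi$ is smooth and non-negative. It is
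integrable, because $\gamma_k\ge k^{-2}$ gives
\[
\sum_{c\ne0}a_c\le\sum_kk\,(2^{-k}k^{18})^{1/q'}\sum_\nu\nn^{-4}<\infty .
\]

\emph{Step 4: every neuron belongs to $\Lp$.}
Fix $A=(z,\sigma)\in\G$. We have
\[
\rho(\phi_A)=\sigma^3\sum_c\int\phi_c(x)^{p(Ax)}\dd x,
\]
and every term is finite. If $c\ne0$ and $p\le r$ on $A(\supp\phi_c)$,
the integral with index $c$ is at most $a_c+\|\phi_c\|_{L^r}^r$.

The function $\phi_c$ is bounded by $a_c/V_c$, and its support has
measure at most $8V_c$. Moreover, $sL_c/(R_k\nn)\le V_c\le2sL_c$.
Hence, for $1\le r\le q$,
\begin{equation}\label{eq:phi}
\|\phi_c\|_{L^r}\le8a_cV_c^{1/r-1}
\le8R_k\gamma_k^{-1/q'}\nn^{-19}(2sL_c)^{1/r-1/q}.
\end{equation}
For the labels with $\nn>k$ we take $r=q$. Then \eqref{eq:phi} gives
$\|\phi_c\|_{L^q}\le8k^3\nn^{-19}\le8N_c^{-4}$, so their total
contribution is finite.

Each block has only finitely many labels with $\nn\le k$. We may
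therefore discard finitely many blocks. We keep those for which
\begin{equation}\label{eq:good}
A\in K_{R_k}\qquad\text{and}\qquad\delta_i(\ell_m(A))\notin[s,18s],
\end{equation}
where $m$ is the stage of the block. The first condition fails only
finitely often. If the second fails, then $\ell_m(A)\in J_i\subset I_m$.
By Lemma \ref{lem:slab}, this happens for finitely many $m$. For each
such $m$, the second condition fails for at most one $i$ and at most
five values of $k$.

Suppose that \eqref{eq:good} holds and $\nn\le k$, and let
$y\in A(\supp\phi_c)$. By \eqref{eq:supp}, $|y_j-\ell_m(A)|\le s$. So
$\delta_i(y_j)\notin[2s,17s]$, and $\dist(y,E_c)\ge s$. By
\eqref{eq:sep}, $\dist(y,E_{c'})\ge1$ for $c'\ne c$. Since
$L_c\le k^{32}$, we also have $|y|\le k^{35}$. From \eqref{eq:p} and
\eqref{eq:k0} we conclude that
\[
\frac1{p(y)}\ge\frac1q+\omega_k=:\frac1r .
\]
For this $r$, the last factor in \eqref{eq:phi} is at most
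$\gamma_k(2k^{32})^{\omega_k}\le C\gamma_k$. Moreover,
$\gamma_k^{r/q}=\gamma_k^{1-r\omega_k}\le\gamma_kk^{2q\omega_k}\le C\gamma_k$.
Thus
\[
\|\phi_c\|_{L^r}^r\le\big(CR_k\gamma_k^{1/q}\nn^{-19}\big)^r
\le CR_k^q\gamma_k\nn^{-19},
\]
where $C$ depends only on $q$. By \eqref{eq:ki}, this is summable over
all blocks and all $\nu$. Hence $\rho(\phi_A)<\infty$.

\emph{Step 5: conclusion.}
By Step 4 and H\"older's inequality, the series
$\sum_{c,c'}W[\phi_c,g_{c'}]$ converges absolutely to $W[\phi,g]$ at
every point. By \eqref{eq:rem} and \eqref{eq:H},
\[
W[\phi,g](A)=P(A)+\sum_{(i,k)}b_{i,k}(A)
=P(A)\Big(1-\sum_m\theta_m(A)\sum_{i}\chi_{J_i}(\ell_m(A))\Big),
\]
where the inner sum runs over the intervals of stage $m$. If
$A\in\Lambda$ and $\theta_m(A)\ne0$, the inner sum equals $1$. So
$W[\phi,g]=0$ on $\Lambda$.

Let $f\in S_1(\Lambda)$. Since $g$ vanishes off $E$ and $p=q$ on $E$,
\eqref{eq:gnorm} gives
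\[
1=\int(\chi_{E_0}-f)g\le\|(\chi_{E_0}-f)\chi_E\|_{L^q}\|g\|_{L^{q'}}
\le(1+\varepsilon)\|\chi_{E_0}-f\|_{\Lp}.
\]
As $\|\chi_{E_0}\|_{\Lp}=1$, this proves (iii). Dividing $\phi$ by its
integral does not change $S_1(\Lambda)$. After this normalization, (ii)
follows from Step 4 and Lemma \ref{lem:real}.

Finally, let $n>3$. Carry out the construction with $k_0\ge n$ for the
projection of $\Lambda$ to $\R^3\times(0,\infty)$. Multiply $\phi$ by
$u(x_4)\cdots u(x_n)$, and $g$ by $\chi_{[0,1]^{n-3}}(y_4,\dots,y_n)$.
Define $p(\cdot)$ by \eqref{eq:p}, with $E\times[0,1]^{n-3}$ in place of
$E$. Then $W[\phi,g]$ is multiplied by a function of
$(z_4,\dots,z_n,\sigma)$, so it still vanishes on $\Lambda$. The
estimates in Step 4 change only by the factor $2^{n-3}$.
\end{proof}

\subsection{The threshold}\label{s3.3}

\begin{corollary}\label{cor}
Let $n\ge3$ and $\kappa\ge0$, and let
$\Lambda=\mathbb Q^n\times(\mathbb Q\cap(0,\infty))$. The following are
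equivalent.
\begin{enumerate}[\rm(i)]
\item $\kappa<1$.
\item For every exponent with $\kappa(p)\le\kappa$ and every admissible
$\phi$, the set $S_1(\Lambda)$ is dense in $\Lp$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{thm:pos} shows that (i) implies (ii). For the converse,
put
\[
\omega(t)=\frac{\log\log(1/t)+2\log\log\log(1/t)}{\log(1/t)}.
\]
This function is increasing and concave on some interval $(0,t_0]$.
Extend it by $\omega(0)=0$, and by a constant for $t>t_0$. Near $0$ we
have $t^{\omega(t)}=(\log(1/t))^{-1}(\log\log(1/t))^{-2}$, so
\eqref{eq:dini} holds. Theorem \ref{thm:neg} gives an exponent with
$\kappa(p)\le1$ and an admissible kernel for which $S_1(\Lambda)$ is
not dense.
\end{proof}

\begin{remark}
If $\phi\in L^1\cap L^{p_+}$, then $A\mapsto\phi_A$ is continuous into
$L^1\cap L^{p_+}$, which embeds in $\Lp$. In that case $S_1(\Lambda)$
and $S_1$ have the same closure for every dense $\Lambda$. So, when
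$\Lambda$ is dense, the kernel in Theorem \ref{thm:neg} cannot be
bounded.
\end{remark}

\begin{remark}
Two questions remain open. The construction uses one coordinate for the
slab and two for the directions of the rays, so it says nothing about
$n=1,2$. Also, among moduli asymptotic to $\log\log(1/t)/\log(1/t)$, we
do not know whether the divergence of the integral in \eqref{eq:dini}
suffices for the conclusion of Theorem \ref{thm:pos}.
\end{remark}

\end{document}
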